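# PRICE RIGIDITY AND PRICE DISPERSION FROM BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

A Bayesian seller who can change her price at no cost maximizes discounted profits. Marginal cost follows a known Lipschitz path, and the log demand curve follows a Gaussian random walk whose increments are smooth and stationary in price. There are $n$ observations per unit of time, the discount factor per observation is fixed, and cost and demand move on the scale $n^{-\alpha}$, where $0<\alpha<1/6$. It is shown that as $n$ grows the rescaled optimal price converges in distribution, in $L^1$, to a step function with an explicit law. Each step lands on the full information price. In the limit, two sellers with the same cost and demand but independent sampling errors never charge the same price again once either has moved.

## 1. Introduction

A seller who learns about demand from her own sales may stop learning before she has found the best price. Rothschild (1974) proved this for finitely many prices and offered it as an explanation of price dispersion. McLennan (1984) gave an example with a continuum of prices and two possible demand curves, and a general theory followed [Easley and Kiefer (1988), Aghion et al. (1991), Loertscher and McLennan (2012)]. Kaji, Kandori and Yamamoto (2026a, b) have now shown that in a regular Gaussian linear model learning is incomplete with probability one, for every discount factor below one. In all this work cost and demand stand still. If they move, one expects the price to move with them, and a moving price traces out the demand curve. It is therefore unclear how much of the theory applies to a changing market.

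This paper starts from a feature of McLennan's example. Learning stops where the two demand curves cross, and that price has nothing to do with cost. A small change in cost shifts only the belief at which this price is optimal. If beliefs are drawn to the new critical value, the seller's opinion adjusts to cost while her price stays where it was. It will be shown that this effect produces a theory of price rigidity, even when no price is special and the demand curve is always changing.

In the model the log demand curve is a known function plus a Gaussian random walk in a space of smooth functions, with increments that are stationary in price. Marginal cost follows a known Lipschitz path. The seller observes her sales with noise, knows the model, and behaves optimally for an arbitrary fixed discount factor. The results concern a limit with many observations and small disturbances: there are $n$ periods per unit of time, and cost and demand move on the scale $n^{-\alpha}$, where $0<\alpha<1/6$.

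After rescaling, the full information price converges to a continuous process, the cost path plus a Brownian motion. The price actually charged converges to a step function. Its law is explicit and does not depend on the discount factor, and every new price is the one a fully informed seller would choose at that moment. Suppose, for instance, that cost raises the full information price at the rate $\mu$ and that demand shocks give it variance $\sigma^2$ per unit of time. Then the price changes on average $2\mu^2/\sigma^2$ times per unit of time, and the changes are exponential with mean $\sigma^2/2\mu$. Rothschild's conclusion also holds in the limit. Two sellers who differ only in their sampling errors never move at the same time, and after the first move their prices always differ.

The reason is as follows. The seller knows demand almost exactly at the price she has been charging, but she does not know its slope. When cost pushes her price upward she starts to learn about the slope, and her estimate fluctuates until it makes the old price optimal again. Learning then stops. Each such episode uses up some of her uncertainty, which demand shocks slowly restore. Occasionally an episode uses up all of it before the old price is regained. She then knows the slope, and a new price is established.

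Rigidity is usually derived from a cost of changing prices [Sheshinski and Weiss (1977)], a restriction on timing [Calvo (1983)], or limited attention [Matějka (2016)]. The closest model is that of Ilut, Valchev and Vincent (2020), whose seller also learns about a nonparametric demand curve. Their rigidity comes from ambiguity aversion, which puts kinks at past prices. Here expected profit is smooth. Balvers and Cosimano (1990) and Willems (2014) connect Bayesian learning with slow or discrete price adjustment, and Rustichini and Wolinsky (1995) and Keller and Rady (1999) study demand that switches between two states. The episodes described above resemble the bursts of Anderson (1985) and the escapes of Cho, Williams and Sargent (2002). No earlier result seems to obtain a step function, or its law, from optimal Bayesian pricing with continuous fundamentals.

The scope of the result should be kept in mind. For finite $n$ the price moves in every period, and convergence in $L^1$ ignores small movements and brief departures. Since the discount factor per period is fixed, the seller's horizon is short relative to the time between price changes. The rigidity is real rather than nominal. Nothing is proved about rougher cost paths or about $\alpha\ge 1/6$.

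## 2. The model and the results

The logarithms of price and marginal cost are denoted by $y$ and $\gamma$. Both lie in a compact interval $I$ with $0$ in its interior. Period $t=0,1,\dots$ occurs at calendar time $s=t/n$, and the scale of the disturbances is

$$h=n^{-\alpha},\qquad 0<\alpha<1/6 .$$

If $y$ is charged in period $t$, the seller observes the logarithm of the quantity sold,

$$d(y)+hG_t(y)+\varepsilon_t,\qquad G_t=n^{-1/2}(g_0+\dots+g_t).$$

The function $d$ is known, the $\varepsilon_t$ are standard normal, and the $g_j$ are centered Gaussian processes with covariance $k(y-y')$. All of these random elements are independent. The function $k$ is infinitely differentiable, and $\sigma^2=-k''(0)>0$. Log marginal cost $\gamma_t$ is the point of $I$ nearest to $hc(t/n)$, where $c$ is a known Lipschitz function with $c(0)=0$. On a bounded interval of time the truncation is irrelevant for large $n$.

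Price exceeds cost throughout $I\times I$, so expected profit given $G_t$ has the form

$$\exp\{\varphi(y,\gamma_t)+hG_t(y)\}.$$

It is assumed that $\varphi$ is $C^3$, that $\varphi_{yy}<0$, and that $\varphi_y(0,0)=0$. The units of $y$ and $\gamma$ are chosen so that $-\varphi_{yy}(0,0)=\varphi_{y\gamma}(0,0)=1$. Demand with a constant elasticity greater than one is an example.

Let $\mathcal F_t$ be the seller's information when she chooses her price $y_t$, and let $E_t$ be the corresponding conditional expectation. Given $\mathcal F_t$, the function $G_t$ is Gaussian, with mean $m_t$ and covariance $R_t$. Set

$$u_t(y)=\operatorname{Var}_tG_t(y),\qquad v_t(y)=\operatorname{Var}_tG_t'(y),\qquad C_t(y)=\operatorname{Cov}_t(G_t(y),G_t'(y)).$$

Bayes' rule gives

$$m_{t+1}=m_t+\lambda_t\xi_t,\qquad R_{t+1}(y,y')=R_t(y,y')-\lambda_t(y)\lambda_t(y')+k(y-y')/n, \tag{1}$$

where

$$\lambda_t(y)=\frac{hR_t(y,y_t)}{(1+h^2u_t(y_t))^{1/2}},\qquad \xi_t=\frac{\varepsilon_t+h(G_t-m_t)(y_t)}{(1+h^2u_t(y_t))^{1/2}} ,$$

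and $\xi_t$ is standard normal given $\mathcal F_t$. Since $k'(0)=0$,

$$C_0=0,\qquad C_{t+1}(y)=C_t(y)-\lambda_t(y)\lambda_t'(y). \tag{2}$$

Sales at a price where $C_t$ vanishes reveal nothing about the slope there.

The logarithm of expected profit given $\mathcal F_t$ is

$$\Phi_t(y)=\varphi(y,\gamma_t)+hm_t(y)+\tfrac12h^2u_t(y).$$

Fix $\delta\in[0,1)$. A strategy is optimal if in every period $t$ it almost surely maximizes $E_t\sum_{j\ge t}\delta^{j-t}\exp\Phi_j(y_j)$. For large $n$ this sum is finite, and compactness and continuity yield an optimal strategy in the usual way. One such strategy is selected for each $n$. The myopic price $z_t$ is a measurable maximizer of $\Phi_t$.

Fix a horizon $S$ and let $\Lambda=\log n$. All estimates are for large $n$. The letters $K$ and $\kappa$ denote positive constants that do not depend on $n$, $t$, or the history. The symbol $O$ refers to such constants, and $\tilde O$ allows an additional fixed power of $\Lambda$. The norm of $C^3(I)$ is $\|\cdot\|$.

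As covariance kernels, $k/n\le R_t\le(t+1)k/n$. For $t\le n(S+1)$ the conditional variances of $G_t$ and its first four derivatives are therefore bounded. Their covariances with $G_t(y)$ are $O(\sqrt{u_t(y)})$, their covariances with $G_t'(y)$ are $O(\sqrt{v_t(y)})$, and $\sqrt{u_t}$ and $\sqrt{v_t}$ are uniformly Lipschitz. Also

$$u_t(y)\ge k(0)/n,\qquad v_t(y)\ge\sigma^2/n,\qquad \sum_{t\le nS}\|\lambda_t\|^2\le K. \tag{3}$$

The last bound follows from Sobolev's inequality, because (1) bounds $\sum_t\lambda_t^{(i)}(y)^2$ for $i\le4$.

Let $T$ be the first $t$ with $t\ge nS$ or $\|m_t\|>\Lambda$. Doob's inequality shows that $T\ge nS$ with probability tending to one. For $t<T$ one has $\Phi_t''\le-\kappa$, and the first order condition gives

$$z_t=h\,[c(t/n)+m_t'(0)]+\tilde O(h^2)=O(\Lambda h). \tag{4}$$

When no argument is shown, $u_t$, $v_t$ and $C_t$ are evaluated at $z_t$.

The first lemma bounds experimentation. It plays the role of the bound on the gap between optimal and myopic prices in McLennan (1984), and of Theorem 4 in Kaji, Kandori and Yamamoto (2026b).

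**Lemma 1.** *For $t<T$, $\;|y_t-z_t|\le K(h^2|C_t|+h/n)$.*

*Proof.* Write $z=z_t$ and $e_j=y_j-z$. Charging $z$ in period $j$ has expected profit $E_t\exp\Phi_j(z)$, whichever strategy generates $\Phi_j$. Since the seller could charge $z$ forever,

$$\sum_{j\ge t}\delta^{j-t}E_t[\exp\Phi_j(y_j)-\exp\Phi_j(z)]\ge0 .$$

Given $\mathcal F_t$, the function $G_j-m_t$ is centered Gaussian with covariance at most $(j+1)k/n$. Hence

$$E_t\exp(a\|G_j-m_t\|)\le K\exp(Ka^2(j+1)/n)\qquad\text{for } a>0,$$

and by Jensen's inequality the same is true of $m_j-m_t$. The periods $j>t+n$, and the events $\|m_j\|>h^{-1/2}$ in the earlier periods, therefore contribute $O(n^{-4})$. In the remaining cases $\Phi_j$ is bounded and $\Phi_j''\le-\kappa$, so the bracket is at most $K\Phi_j'(z)^2-\kappa e_j^2$. In terms of the norm $|X|_\delta^2=\sum_{j=t}^{t+n}\delta^{j-t}E_tX_j^2$, it follows that

$$|e|_\delta\le K|\Phi'(z)|_\delta+Kn^{-2}.$$

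By Young's inequality, taking partial sums multiplies this norm by at most $(1-\sqrt\delta)^{-1}$. Since $\Phi_t'(z)=0$,

$$\Phi_j'(z)=\varphi_y(z,\gamma_j)-\varphi_y(z,\gamma_t)+\sum_{i=t}^{j-1}\lambda_i'(z)\,(h\xi_i-h^2\lambda_i(z)),$$

so $|\Phi'(z)|_\delta\le Kh(1/n+|\lambda'(z)|_\delta)$. Finally, $|\lambda_j'(z)|\le h(|C_j(z)|+K|e_j|)$, so (2) gives

$$|\lambda'(z)|_\delta\le Kh\,(|C_t|+h|\lambda'(z)|_\delta+|e|_\delta).$$

Together these inequalities yield $|e|_\delta\le K(h/n+h^2|C_t|+h^2|e|_\delta)$. The last term can be absorbed, and $|e_t|\le|e|_\delta$. ∎

Since $C_t^2\le u_tv_t$, Lemma 1 and (3) imply $|y_t-z_t|\le Kh\sqrt{u_tv_t}$. The definition of $\lambda_t$ then gives, for $t<T$,

$$\lambda_t(z_t)=hu_t(1+O(h)),\qquad \lambda_t'(z_t)=hC_t(1+O(h^2))+O(h^2\sqrt{v_t}/n),\qquad \|\lambda_t\|=O(h\sqrt{u_t}). \tag{5}$$

Combining this with (3) and (4),

$$\sum_{t<T}h^2C_t^2\le K,\qquad \sum_{t<T}(\lambda_t'(0)-hC_t)^2=\tilde O(h^2). \tag{6}$$

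Thus $h^2C_t^2$ is essentially the reduction in the variance of the slope in period $t$. The next lemma is the main estimate. It says that the seller acquires such information only to the extent that cost moves. Its proof is given in the appendix. Let $\Delta c_t=c((t+1)/n)-c(t/n)$.

**Lemma 2.** *Let $\varsigma\in\{1,-1\}$ and $C_t^\varsigma=(\varsigma C_t)^+$. There is an adapted process $f_t\ge0$, with $f_0=0$, such that for $t<T$,*

$$E_tf_{t+1}-f_t\le-\kappa\left[h^2(C_t^\varsigma)^2+\frac{h^3v_t^{3/2}C_t^\varsigma}{\Lambda}+h^4f_t^3\right]+2\sqrt{v_t}\,(\varsigma\Delta c_t)^++\frac{K}{n\sqrt\Lambda}.$$

Summing over $t$ and both signs gives

$$E\sum_{t<T}h^3v_t^{3/2}|C_t|\le K\Lambda . \tag{7}$$

It also gives $E\sum_{t<T}h^4f_t^3\le K$, so that $n^{-1}E\sum_{t<T}f_t\le K(nh^4)^{-1/3}\to0$. Now let $\omega_t\in[0,1]$ be adapted weights with increments $O(1/n)$. Multiplying by $\omega_t$ and summing by parts shows that

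$$E\sum_{t<T}\omega_th^2(C_t^\varsigma)^2\le K\,E\sum_{t<T}\omega_t\sqrt{v_t}\,(\varsigma\Delta c_t)^++o(1), \tag{8}$$

where $K$ does not depend on the weights.

The third lemma shows that the seller's own history creates an uninformative price, which hardly moves while the slope is uncertain. Let

$$\bar u=\Lambda^8(h^{-1}n^{-1/2}+h^4).$$

Because $\alpha<1/6$, the ratio $\bar u/h^2$ tends to zero faster than any power of $1/\Lambda$.

**Lemma 3.** *Fix $\eta>0$, and allow constants to depend on it. For each $t<T$ with $v_t(0)\ge\eta$ there is an $\mathcal F_t$-measurable price $a_t$ such that*

(i) *$C_t=(v_t(0)+\tilde O(h))(z_t-a_t)$ and $u_t(a_t)\le K\bar u$;*

(ii) *$E\sum|a_{t+1}-a_t|=o(h)$, the sum being over those $t$ for which both prices are defined.*

*Proof.* The first step is to show that, for $t<T$ and $|y|\le\Lambda^2h$,

$$u_t(y)-C_t(y)^2/v_t(y)\le K\bar u,\qquad u_t(y)\le K(\Lambda h+|y|)^2 .$$

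By (1), $R_t$ is the covariance that would result if the past prices had been fixed in advance, so they may be treated as constants of size $O(\Lambda h)$. Let $J=\lceil\sqrt n/h\rceil$. If $t<J$, the prior variance satisfies both bounds.

Otherwise, note that the first expression is the variance of $G_t(y)$ given past sales and $G_t'(y)$. Estimate $G_t(y)$ by the average, over $t-J\le j<t$, of

$$G_j(y_j)+\varepsilon_j/h-(y_j-y)G_t'(y).$$

The error consists of sampling noise, the change in $G$ over at most $J$ periods, and a Taylor remainder. Its mean square is $O(1/(h^2J)+J/n+\Lambda^8h^4)=O(\bar u)$. Omitting the term in $G_t'(y)$ gives the second bound.

On the interval $|y|\le\Lambda^2h$ it follows that $C_t'(y)=v_t(y)+O(\sqrt{u_t(y)})=v_t(0)+\tilde O(h)$. Also $C_t(z_t)=O(\Lambda h)$. Hence $C_t(\cdot)$ has a unique zero $a_t$ in this interval, and (i) holds.

Expanding about $a_t$ gives

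$$|R_t(a_t,y_t)|\le u_t(a_t)+K\sqrt{u_t(a_t)}\,(y_t-a_t)^2\le K\bar u,$$

so $|\lambda_t(a_t)|\le Kh\bar u$. Similarly $|\lambda_t'(a_t)|\le Kh|y_t-a_t|$, and $|y_t-a_t|\le K(|C_t|+h/n)$ by (i) and Lemma 1. By (2),

$$|a_{t+1}-a_t|\le K|C_{t+1}(a_t)|\le Kh^2\bar u\,(|C_t|+h/n).$$

Since $v_t\ge\eta/2$ in these periods, (7) bounds the expected sum by $K\Lambda\bar u/h=o(h)$. ∎

The limiting price can now be defined. Let $\ell(s)=\int_0^s|\dot c|$ be the distance travelled by cost. Let $\varsigma(s)=-1$ if $\dot c(s)$ exists and is negative, and $\varsigma(s)=1$ otherwise. Let $W$ be a Brownian motion with variance $\sigma^2$ per unit of time. Starting from $\tau_0=0$ and $P(0)=0$, set

$$\tau_{j+1}=\inf\Big\{s>\tau_j:\ \ell(s)-\ell(\tau_j)>W(\tau_j)-\min_{[\tau_j,s]}W\Big\}, \tag{9}$$

let $P$ be constant on $[\tau_j,\tau_{j+1})$, and if $\tau_{j+1}<\infty$ let

$$P(\tau_{j+1})=P(\tau_j)+\varsigma(\tau_{j+1})\,[\ell(\tau_{j+1})-\ell(\tau_j)+W(\tau_{j+1})-W(\tau_j)]. \tag{10}$$

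The function $\ell$ is Lipschitz, while $s^{-1}\min_{[0,s]}W\to-\infty$ as $s\to0$. By the strong Markov property the intervals $\tau_{j+1}-\tau_j$ are bounded below by independent copies of a positive random variable. Thus $P$ has finitely many jumps in bounded intervals.

Let $p_n(s)=y_{\lfloor ns\rfloor}/h$ be the rescaled price. Define $p_n^*$ in the same way for a seller who observes $G_t$. Define $\tilde p_n$ for a second optimizing seller who has the same $c$ and the same $G_t$, has independent errors $\tilde\varepsilon_t$, and observes only her own sales. Paths are given the topology of $L^1$ convergence on bounded intervals, and limits are identified with their right continuous versions.

**Theorem.** *Under the assumptions above, for every $\delta\in[0,1)$ and every choice of optimal strategies:*

(a) *$p_n$ converges in distribution to the step function $P$ defined by (9) and (10).*

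*Furthermore, let $(P,P^*,\tilde P)$ be the limit in distribution of any convergent subsequence of $(p_n,p_n^*,\tilde p_n)$. Then:*

(b) *$P^*-c$ is a Brownian motion with variance $\sigma^2$, and almost surely $P(\tau)=P^*(\tau)$ at every jump $\tau$ of $P$;*

(c) *almost surely $P$ and $\tilde P$ have no common jump, and $P(s)\ne\tilde P(s)$ for all $s$ from the first jump of either onward.*

*Proof.* Learning takes place in episodes whose calendar length tends to zero. They will be made visible by a clock that advances with both time and information. Time changes of this kind are used by Kurtz (1991) and, for strong noise limits of filters, by Bauer and Bernard (2018). Let

$$M_t=m_t'(0)=\sum_{j<t}\lambda_j'(0)\xi_j,\qquad N_t=\sum_{j<t}\lambda_j'(0)\varepsilon_j,\qquad A_t=\sum_{j<t}\lambda_j'(0)^2 .$$

Then $v_t(0)=\sigma^2(t+1)/n-A_t$, and $M$ is a martingale with bracket $A$. The process $N$ is a martingale with the same bracket when $\mathcal F_t$ is enlarged by the whole of $G$ and $\tilde\varepsilon$.

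Let $t(r)$ be the largest $t$ with $t/n+A_t\le r$. This is a stopping time, because $A$ is predictable. The steps of the clock are $O(h^2)$, so $t(r)/n$ and $A_{t(r)}$ are tight as functions of $r$, with Lipschitz limits. Square integrable martingales whose brackets are tight with continuous limits are themselves tight [Jacod and Shiryaev (2003, Theorem VI.4.13)]. This applies to $M_{t(r)}$ and $N_{t(r)}$, whose largest jumps tend to zero in probability.

Given any subsequence, pass to a further one and use Skorokhod's representation, so that almost surely and locally uniformly

$$(t(r)/n,\ A_{t(r)},\ M_{t(r)},\ N_{t(r)})\to(\theta(r),A(r),M(r),N(r)),\qquad G'_{\lfloor ns\rfloor}(0)\to B(s),$$

and likewise for the second seller. Here $B$ is a Brownian motion with variance $\sigma^2$. It may be assumed, for all integers $S$ and $1/\eta$, that $T\ge nS$ eventually and that errors tending to zero in probability do so almost surely.

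The martingales have bounded fourth moments. Hence $M$ is a continuous martingale with bracket $A$ in the usual augmentation of the filtration of $(\theta,M)$. Stopping times refer to this filtration until the proof of (c). One has

$$\theta(r)+A(r)=r,\qquad v(r):=\sigma^2\theta(r)-A(r)\ge0,$$

so $\theta(r)\ge r/(1+\sigma^2)$. By (4) and Lemma 1, both $z_{t(r)}/h$ and $y_{t(r)}/h$ converge to

$$p(r)=c(\theta(r))+M(r).$$

Five properties of the limit will be established.

(I) *On each maximal open interval where $v>0$ there is a constant $a$ such that $p=a$, $d\theta$-almost everywhere.*

Since $v$ rises from zero, $d\theta$ charges the interval. Take a compact subinterval that it charges. By Lemma 3(ii), $a_t/h$ is within $o(1)$ of a constant $a^n$ on the corresponding periods. By (6),

$$n^{-1}\sum_{t<T}(C_t/h)^2\le K/(nh^4)\to0 .$$

Lemma 3(i) then shows that $n^{-1}\sum(z_t/h-a^n)^2\to0$ over these periods. Thus $a^n$ converges to a number $a$ with the stated property.

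Put $X=p-a$ on each such interval, and $X=0$ where $v=0$. On a component of the open set $\{X\ne0\}$, the function $\theta$ is constant and $dA=dr$. On compact subsets of this set, Lemma 3(i) shows that $C_{t(r)}$ eventually has the sign of $X(r)$.

(II) *For all $r$, $\;\varsigma(\theta(r))X(r)=|X(r)|$.*

Apply (8) with $\omega_t=\omega(t/n)$, where $\omega$ is Lipschitz and vanishes beyond $S$. By (6) and Fatou's lemma,

$$E\int\omega(\theta)\,1\{\pm X>0\}\,dA\le K\int\omega(s)\,(\pm\dot c(s))^+\,ds .$$

This is an inequality between measures, so it extends to nonnegative Borel $\omega$. Hence, $dA$-almost everywhere on $\{X\neq0\}$, the derivative $\dot c(\theta)$ exists and has the sign of $X$. On each component $\theta$ is constant and $dA=dr$, so this holds everywhere.

(III) *If $\rho$ is a stopping time, then almost surely on $\{\rho<\infty,\ v(\rho)=0\}$, $v$ is positive on an interval $(\rho,\rho')$ with $\rho'>\rho$.*

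Fix $r_0\le S-1$ and $0<\eta\le1$. Let $Y\in[0,1]$ be a continuous function of finitely many values of $(\theta,M)$ up to $r_0$, and let $Y_n$ be its counterpart before the limit. Let $\omega\in[0,1]$ be Lipschitz and vanish outside $(0,\eta)$. Apply (8), for both signs, to the weights $Y_n\,\omega((t-t(r_0))/n)$. Where they are positive, $v_t\le v_{t(r_0)}(0)+\sigma^2\eta+o(1)$. In the limit,

$$E\Big[Y\int\omega(\theta(r)-\theta(r_0))\,dA(r)\Big]\le K\eta\,E\big[Y\sqrt{v(r_0)+\eta}\,\big].$$

It suffices to treat bounded $\rho$. The integral and $v(r_0)$ are bounded and continuous in $r_0$. Approximating $\rho$ from above by discrete stopping times therefore allows $r_0$ to be replaced by $\rho$, and $Y$ by the indicator of $v(\rho)=0$.

On this event $v\ge0$ forces $\theta(r)>\theta(\rho)$ for all $r>\rho$. Let $J(\eta)$ be the increase in $A$ from $\rho$ until $\theta$ reaches $\theta(\rho)+\eta$. Letting $\omega$ increase to the indicator of $(0,\eta)$ gives

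$$E[J(\eta);\,v(\rho)=0]\le K\eta^{3/2}.$$

Hence $\sum_i2^iJ(2^{-i})<\infty$ on the event, so $J(\eta)=o(\eta)$. Since $v=\sigma^2\theta-A$, (III) follows.

(IV) *At a finite stopping time $\rho$, the conditional law of $B(\theta(\rho))-M(\rho)$ is normal with mean zero and variance $v(\rho)$.*

The conditional law of $G_t'(0)-M_t$ is normal with mean zero and variance $v_t(0)$. For $Y$ as above and real $w$, passing to the limit gives

$$E[Y\exp\{iw(B(\theta(r_0))-M(r_0))\}]=E[Y\exp\{-w^2v(r_0)/2\}],$$

and this extends to stopping times as before.

(V) *On each compact interval where $v>0$ there is a finite random $K'$ with $|d(M-N)|\le K'\,dA$.*

By (6), Doob's inequality, and the formula for $\xi_j$,

$$M_t-N_t=\sum_{j<t}h^2C_j\,(G_j-m_j)(y_j)+o(1)$$

in probability, uniformly in $t\le T$. When $v_j(0)\ge\eta$, the absolute value of the $j$th term is at most

$$h^2|C_j|\,|(G_j-m_j)(a_j)|+Kh^2|C_j|\,(|C_j|+h/n)\,\|G_j-m_j\| .$$

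By (7) and Lemma 3(i), the first parts have expected sum at most $K\Lambda\sqrt{\bar u}/h$, which tends to zero. The variable $\max_{j\le nS}\|G_j-m_j\|$ has bounded expectation, so its lower limit is almost surely finite. Now (V) follows from (6).

The next step is to identify the limit. Let $\rho_0=0$, and let $\rho_{j+1}$ be the first zero of $v$ after $\rho_j$. By (III), $\rho_{j+1}>\rho_j$ whenever $\rho_j$ is finite. Since $d\theta$ charges every right neighborhood of $\rho_j$, the constant in (I) is $p(\rho_j)$. Write $X_j(r)=p(r)-p(\rho_j)$ on $[\rho_j,\rho_{j+1}]$.

The balayage formula [Revuz and Yor (1999, Theorem VI.4.2)] states that if $U$ is a continuous semimartingale starting at zero, $o(r)$ is its last zero up to $r$, and $q$ is bounded and predictable, then

$$q(o(r))\,U(r)=\int_0^rq(o(r'))\,dU(r').$$

Because $\theta$ is constant on each excursion of $X_j$, the choice $q=\varsigma(\theta)$ and (II) give $|X_j(r)|=\int_{\rho_j}^r\varsigma(\theta)\,dp$. A continuous martingale is a Brownian motion run at its bracket, on an enlarged space if necessary. Thus $\int_0^r\varsigma(\theta)\,dM=W(A(r)/\sigma^2)$, where $W$ has variance $\sigma^2$. Define $\tau_j$ and $P$ from this $W$ by (9) and (10).

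Suppose inductively that $\theta(\rho_j)=\tau_j<\infty$, so that $A(\rho_j)=\sigma^2\tau_j$. On $[\rho_j,\rho_{j+1}]$,

$$|X_j(r)|=\ell(\theta(r))-\ell(\tau_j)+W(A(r)/\sigma^2)-W(\tau_j). \tag{11}$$

Let $\tau=\theta(\rho_{j+1})$ and

$$Q(s)=\ell(s)-\ell(\tau_j)+\min_{[\tau_j,s]}W-W(\tau_j).$$

For almost every $s\in(\tau_j,\tau)$ there is an $r$ with $\theta(r)=s$, $X_j(r)=0$, and $A(r)/\sigma^2\in[\tau_j,s]$. By (11) and continuity, $Q\le0$ on $(\tau_j,\tau)$, so $\tau\le\tau_{j+1}$. If $\tau$ is finite, then $A/\sigma^2$ passes through all of $[\tau_j,\tau]$, and the nonnegativity of (11) gives $Q(\tau)\ge0$. Thus $\tau<\tau_{j+1}$ would make zero the value of a local maximum of $Q$ on $(\tau_j,\infty)$.

This has probability zero. Near any point of $(\tau_j,\infty)$, the minimum defining $Q$ can be restricted to $[\tau_j+\eta,s]$ for some rational $\eta>0$. The restricted function is the normal variable $W(\tau_j+\eta)-W(\tau_j)$ plus an independent function, and any function has only countably many local maximum values.

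Therefore $\theta(\rho_{j+1})=\tau_{j+1}$, and (II) and (11) give $p(\rho_{j+1})=P(\tau_{j+1})$. Since $\rho_j\ge\tau_j\to\infty$, it follows that $p=P(\theta)$, $d\theta$-almost everywhere. For almost every $s$ there is exactly one $r$ with $\theta(r)=s$, and $p_n(s)\to p(r)=P(s)$. The paths are locally bounded uniformly in $n$, so they converge in $L^1$ on bounded intervals. The law of $P$ does not depend on the subsequence, and (a) is proved.

The expansion leading to (4) also shows that $p_n^*\to c+B$. Since $v(\rho_j)=0$, (IV) gives $B(\tau_j)=M(\rho_j)$, which is (b).

To prove (c), let $\mathcal Z=\{s:\tilde P(s)=P^*(s)\}$. This set has Lebesgue measure zero, because $\tilde P$ takes countably many values and the occupation measure of $P^*$ has a density. Use the filtration of $(\theta,M,N)$, enlarged at time zero by $\tilde P$ and $P^*$. In it $N$ is a martingale with bracket $A$.

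Fix positive rationals $s_0$ and $\eta$, and let $\rho$ be the first $r$ with $\theta(r)=s_0$. On the event $v(\rho)>\eta$, consider the interval from $\rho$ until $v$ falls to $\eta$. One has $X(\rho)=0$, since $d\theta$ charges every left neighborhood of $\rho$. By (V), $X$ is a semimartingale on this interval. Apply the balayage formula with $q=1_{\mathcal Z}(\theta)\varsigma(\theta)$. The cost term vanishes because $\mathcal Z$ is null, so

$$0\le 1_{\mathcal Z}(\theta(r))\,|X(r)|\le\int_\rho^rq\,dN+K'\int_\rho^r1_{\mathcal Z}(\theta)\,dA .$$

The last integral is the bracket of the martingale beside it. A Brownian motion immediately falls below every line through the origin, so this bracket must remain zero.

A jump of $P$ at a time $\tau_{j+1}\in\mathcal Z$ would give an interval, ending at $\rho_{j+1}$, on which $\theta=\tau_{j+1}$ and $dA=dr$. Taking $s_0\in(\tau_j,\tau_{j+1})$ and $\eta$ small yields a contradiction. Hence $P=P^*\ne\tilde P$ at every jump of $P$, and by (b) such a time is not a jump of $\tilde P$. The same is true with the sellers exchanged. Both prices are constant between jumps, so (c) follows. ∎

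The next result draws out the main implications of (9) and (10).

**Proposition.** (a) *$EP(s)=c(s)$ for all $s$, and $P$ has no jump in an open interval on which $c$ is constant.*

(b) *Suppose $c(s)=\mu s$ with $\mu>0$. The times between jumps of $P$ are independent copies of $\sigma^2\zeta^2U/\mu^2$, where $\zeta$ is standard normal and $U$ is independent and uniform on $[0,1]$. Their mean is $\sigma^2/2\mu^2$. The jumps are independent exponential variables with mean $\sigma^2/2\mu$.*

(c) *In the case described in (b), as $s\to\infty$ the error $P^*(s)-P(s)$ converges in distribution to the law with density $(\mu/\sigma^2)\exp(-2\mu|x|/\sigma^2)$.*

*Proof.* Let $\rho(s)=\inf\{r:\theta(r)>s\}$, a bounded stopping time. By right continuity $P(s)=c(s)+M(\rho(s))$, so $EP(s)=c(s)$. Where $c$ is constant $Q$ cannot increase, which gives the rest of (a).

For (b), the strong Markov property reduces matters to the first jump. Let $Y(s)$ be the time at which $W$ first passes below $-\mu s$. Then $Y$ is a subordinator without drift, $Y(s)$ has the law of $\mu^2s^2/(\sigma^2\zeta^2)$, and $\tau_1=\inf\{s:Y(s)>s\}$. The ballot theorem for such processes [Takács (1967)] states that

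$$\Pr\{Y(s')\le s'\text{ for all }s'\le s\mid Y(s)\}=(1-Y(s)/s)^+ .$$

Taking expectations gives the law of $\tau_1$. The same formula shows that the expected time spent by $s-Y(s)$ at the level $w>0$, before $\tau_1$, has density

$$\int_0^\infty\frac{\mu w}{\sigma\sqrt{2\pi t^3}}\exp\Big(-\frac{\mu^2(t+w)^2}{2\sigma^2t}\Big)\,dt=\exp(-2\mu^2w/\sigma^2). \tag{12}$$

The jump in (10) is the height, at time $\tau_1$, of the excursion of $W$ above its minimum. That excursion then has age $\tau_1-Y(\tau_1-)$. The excursions form a Poisson process in the depth of the minimum. By the reflection principle, those that exceed $x$ at age $w$ occur at the rate $2(2\pi\sigma^2w)^{-1/2}\exp(-x^2/2\sigma^2w)$ per unit of depth. The jump therefore exceeds $x>0$ with probability

$$\int_0^\infty\frac{2\mu}{\sqrt{2\pi\sigma^2w}}\exp\Big(-\frac{x^2}{2\sigma^2w}-\frac{2\mu^2w}{\sigma^2}\Big)\,dw=\exp(-2\mu x/\sigma^2).$$

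For (c), eq. (11) and (I) show that $A(\rho(s))/\sigma^2=Y(s)$ for $s<\tau_1$, and similarly in each later interval. Thus $v(\rho(s))/\sigma^2$ is a regenerative process with occupation density (12) in each cycle. By the renewal theorem, $v(\rho(s))$ converges in distribution to an exponential variable with mean $\sigma^4/2\mu^2$. By (IV), the characteristic function of the error converges to $(1+\sigma^4w^2/4\mu^2)^{-1}$, as required. ∎

Although each limiting price is rigid, the average price passes cost through at once, as in Caplin and Spulber (1987). Here this is a consequence of the martingale property of beliefs. When cost is constant the limiting price never changes, however far the full information price wanders. When cost rises steadily every seller learns the right price again and again, but any two learn it at different times, so their prices eventually differ forever.

The Proposition also separates this theory from one based on menu costs. Faster growth in cost makes price changes smaller. More volatile demand makes them less frequent, because it gives the seller more uncertainty with which to absorb changes in cost.

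## Appendix: Proof of Lemma 2

Let $\chi$ be the continuous function that vanishes for $x\le0$, has $\chi'(x)=1$ for $x\ge2$, and satisfies

$$\chi''(x)=-\frac{(2-x)^+}{100}\Big(1+\frac1{\Lambda(x+n^{-2})}\Big)\qquad\text{for }x>0.$$

For large $n$ and $x>0$ one has $1\le\chi'(x)\le\chi(x)/x\le1.1$. For real $C$ and $V>0$ define

$$Z=\frac{\varsigma C}{h\sqrt V},\qquad x=\frac ZV,\qquad H(C,V)=V\chi(x).$$

Where $Z>0$,

$$CH_C=\chi'Z,\qquad VH_V=-\nu Z,\qquad \nu=\tfrac32\chi'-\chi/x\in[0.4,\ \chi'/2]. \tag{A.1}$$

Let $V_t(y)=v_t(y)+\Lambda u_t(y)$ and

$$f_t=H(C_t(z_t),V_t(z_t)).$$

Then $f_0=0$ and $0\le f_t\le1.1Z^+\le1.1\sqrt{u_t}/h$. Fix $t<T$, write $z=z_t$, and let

$$\psi(y)=H(C_{t+1}(y),V_{t+1}(y)).$$

This function is $\mathcal F_t$-measurable, and $f_{t+1}=\psi(z_{t+1})$. The event $|\xi_t|>\Lambda$ contributes $O(n^{-2})$ to $E_tf_{t+1}$, so it is excluded below.

(i) *The new observation.* Eqs. (2) and (5) give

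$$C_{t+1}(z)=C_t\,[1-h^2u_t(1+O(h))]+O(h^3\sqrt{v_t}/n). \tag{A.2}$$

By the Cauchy–Schwarz inequality, $\lambda_t'(z)^2+\Lambda\lambda_t(z)^2\le h^2u_t(y_t)V_t(z)$, so

$$V_{t+1}(z)\ge V_t(z)\,[1-h^2u_t(1+O(h))].$$

The function $H$ is nonincreasing in $V$, and $\chi'-\nu\ge1/2$. With $Z_t$ denoting the period $t$ value of $Z$, (A.1) yields

$$\psi(z)\le f_t-\tfrac13h^2u_tZ_t^++O(h^2/n). \tag{A.3}$$

From now on $u,v,C,V,Z$ and $x$ denote the period $t+1$ functions, evaluated at $z$ except in bounds on derivatives. By (1) and (3), $u$, $v$ and $V$ are within a factor of two of their period $t$ values.

(ii) *The movement of the myopic price.* One has

$$\Phi_{t+1}'(z)=h\Delta c_t(1+\tilde O(h))+h\lambda_t'(z)\xi_t-h^2\lambda_t(z)\lambda_t'(z),$$

so $|z_{t+1}-z|\le K(\Lambda h^2|C_t|+h/n)$. Between these two prices, (5) gives

$$\Phi_{t+1}''=\Phi_t''(z)+\tilde O(h^2\sqrt u+h/n),\qquad \Phi_t''(z)=-1+\tilde O(h).$$

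By the mean value theorem, (5) and (A.2), it follows that $z_{t+1}-z=\Delta_1+\Delta_2$, where

$$\Delta_1=h^2C\,[\beta\xi_t+\tilde O(h^2\sqrt u)],\qquad \Delta_2=h\Delta c_t+\tilde O(h^2/n),$$

and $\beta=1+\tilde O(h)$ is $\mathcal F_t$-measurable. Both movements are $O(h\sqrt{uv})$, so along them $u$, $v$ and $V$ change by factors $1+O(h)$. Along $\Delta_1$, $C$ changes by a factor $1+\tilde O(h^2)$ and keeps its sign.

Differentiating the covariances with respect to $y$ gives

$$C'=v+O(\sqrt u),\qquad C''=O(\sqrt V),\qquad V'=2\Lambda C+O(\sqrt v)=\tilde O(\sqrt V),\qquad V''=\tilde O(1). \tag{A.4}$$

(iii) *The effect of $\Delta_2$.* Where $\psi>0$, (A.1) and (A.4) give

$$\varsigma h\sqrt V\,\psi'=\chi'C'-\nu CV'/V=\chi'v-2\nu\Lambda C^2/V+O(\sqrt u).$$

Since $\Lambda C^2/V\le v$ and $0\le2\nu\le\chi'$,

$$-K\sqrt{u/V}\le\varsigma h\psi'\le1.1\sqrt v+K\sqrt{u/V}. \tag{A.5}$$

The function $\psi$ is Lipschitz, and $\psi'=0$ almost everywhere on its zero set, so (A.5) holds almost everywhere. As $u/V\le1/\Lambda$ and $v\le 2v_t$,

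$$\psi(z+\Delta_1+\Delta_2)-\psi(z+\Delta_1)\le2\sqrt{v_t}\,(\varsigma\Delta c_t)^++K/(n\sqrt\Lambda). \tag{A.6}$$

(iv) *The effect of $\Delta_1$.* Set

$$b=\frac{\sqrt u}{hV},\qquad D=h^4V^2Z^+ .$$

If $Z\le0$, then $\psi(z+\Delta_1)=\psi(z)=0$ and $D=0$. Suppose $Z>0$. Then

$$x\le b,\qquad D=h^3V^{3/2}|C|,\qquad xD=h^2C^2,\qquad b^2D=h^2uZ. \tag{A.7}$$

Expand $\psi(z+\Delta_1)$ to second order. The truncation of $\xi_t$ is symmetric, so by (A.5) the expectation of the linear term is

$$\psi'(z)\,\tilde O(h^4\sqrt u\,|C|)=\tilde O\big(h^4Z(V\sqrt u+u)\big)=\tilde O(h)(b+b^2)D .$$

The second derivative is

$$\psi''=\chi''(x)\,\frac{(C'-\tfrac32CV'/V)^2}{h^2V^2}+\chi'Z''+(\chi-x\chi')V''. \tag{A.8}$$

By (A.4) and $|C|\le\sqrt{uV}$, one has $hZ''=\tilde O(1+\sqrt u/V)=\tilde O(1+hb)$. Also $0\le\chi-x\chi'\le x$ and $\Delta_1^2=\tilde O(h^2xD)$. The last two terms of (A.8) therefore contribute $\tilde O(h)(b+b^2)D$.

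The first term of (A.8) is never positive. If $b\le1$, then $\sqrt u\le hV$, and along the movement $x\le3/2$ and $C'-\frac32CV'/V=V(1+\tilde O(h))$. The truncated expectation of $\Delta_1^2$ is at least $h^2xD/2$. In this case the first term contributes at most

$$-\kappa xD\Big(1+\frac1{\Lambda(x+n^{-2})}\Big)\le-\kappa\Big(x+\frac1\Lambda\Big)D+O(n^{-2}),$$

where the inequality uses $D=h^4V^3x$. Altogether, the expected effect of $\Delta_1$ is at most

$$\tilde O(h)(b+b^2)D-\kappa\,1\{b\le1\}\,(x+1/\Lambda)D+O(n^{-2}). \tag{A.9}$$

(v) *Combining the estimates.* Since $Z_t\le\sqrt{u_t}/h$, (A.2) and (A.7) give

$$h^2u_tZ_t^+\ge\kappa(b^2D+h^4f_t^3)-O(h^2/n).$$

Add (A.3), (A.6) and (A.9). If $b\le1$, the error $\tilde O(h)(b+b^2)D$ is absorbed by $\kappa D/\Lambda$. If $b>1$, it is absorbed by $\kappa b^2D$, and $x+1/\Lambda\le2b^2$. In either case

$$E_tf_{t+1}-f_t\le-\kappa\,[xD+D/\Lambda+h^4f_t^3]+2\sqrt{v_t}\,(\varsigma\Delta c_t)^++K/(n\sqrt\Lambda).$$

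By (A.2) and (A.7), up to errors $O(h^2/n)$ one has $xD\ge\kappa h^2(C_t^\varsigma)^2$ and $D\ge\kappa h^3v_t^{3/2}C_t^\varsigma$. This gives the inequality of the lemma. ∎
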